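# Exponential Kernels Are Universal for the Classification of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classifiers of event sequences built from Hawkes likelihoods with exponential kernels, when the true kernels are not exponential. We ask which collections of classes they can tell apart from long paths, and show that the answer is all of them. Any finite number of distinct stable linear Hawkes processes with bounded kernels can be separated, using any prescribed baseline and exponential kernels from any prescribed open set of parameters. The empirical risk minimizer finds such a classifier. Its risk equals the probability that the new label is absent from the training sample, up to a term exponentially small in the horizon $T$, with a logarithmic loss if the parameters may approach zero. Universality has a cost: for some smooth kernels, the Bayes risk is at most $\exp(-T/\mathrm{polylog}\,T)$ while the risk of every exponential classifier in a given compact family stays bounded away from zero.

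## 1 Introduction

A classifier of event sequences usually rests on a working model chosen for convenience. For the self-exciting processes of Hawkes (1971), the usual choice is the exponential kernel, which has two parameters and an easily computed likelihood. In the present paper we ask whether this choice can make two different classes impossible to distinguish, however long they are observed.

The question arises from Denis et al. (2022). They classify Hawkes paths on $[0,T]$ by a softmax of log-likelihoods, trained by empirical risk minimization (E.R.M.). When the true kernels belong to a working family of dimension $d$, they bound the excess risk by $C(d\log n/n)^{1/2}$, using sample splitting. Otherwise there is a bias term, which they do not bound. Yet their simulations show exponential kernels performing well on piecewise linear ones. The multivariate extension of Denis et al. (2024) assumes that the shape of the kernel is known.

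Misspecified Hawkes models have been studied for testing by Wei et al. (2020), and for linear prediction by Jung & Lee (2026). In other settings, discriminative training is known to succeed sometimes where fitting each class fails, see *e.g.* Nádas et al. (1988) and Long et al. (2007). The use of likelihood gradients to discriminate between classes goes back to Jaakkola & Haussler (1999). However, we know of no result showing that a fixed finite-dimensional Hawkes model separates arbitrary Hawkes classes. One might expect the opposite, since two parameters cannot describe an arbitrary kernel.

In this work we prove that the exponential family does separate them. Section 2 describes the model. Section 3 establishes universality. Its key step is a rigidity property: the limiting likelihood surfaces of two different classes cannot share their level curves on any open set. Section 4 bounds the risk of the procedure of Denis et al. (2022) for every sample size, with no assumption on the shape, smoothness or decay rate of the kernels. Section 5 shows that the horizon required can be very long. Open questions are discussed in Section 6, and the proofs follow the references.

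## 2 General framework

Section 2.1 describes the data, and Section 2.2 the classifiers.

### 2.1 Statistical setting

The label $Y$ takes the value $k\in\{1,\dots,K\}$ with probability $p_k^*>0$, where $K\ge2$. Given $Y=k$, we observe the set $\mathcal T$ of jump times in $[0,T]$, $T\ge1$, of a Hawkes process with no event before time $0$ and with intensity

$$\lambda_k^*(t)=\mu_k^*+\sum_{s\in\mathcal T,\,s<t}h_k^*(t-s).$$

We write $\mathbb P_k,\mathbb E_k$ for conditioning on $Y=k$. The risk of a classifier is $\mathcal R(g)=\mathbb P(g(\mathcal T)\ne Y)$, and $g^*$ is the Bayes classifier.

**Assumption 2.1.** *For each $k$, $\mu_k^*>0$, and $h_k^*:\mathbb R_+\to\mathbb R_+$ is bounded with $\int h_k^*<1$. The pairs $(\mu_k^*,h_k^*)$ are distinct, kernels equal almost everywhere being identified.*

This covers the model of Denis et al. (2022), in which the true baselines are equal.

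### 2.2 Exponential classifiers

For $\theta=(\alpha,\beta)\in(0,1)\times(0,\infty)$, let $h_\theta(t)=\alpha\beta e^{-\beta t}$. For a working baseline $\mu>0$ and a set of times $\omega$, put

$$x_\omega(t)=\frac1\mu\sum_{s\in\omega,\,s<t}h_\theta(t-s).$$

The working log-likelihood of a finite set $\omega\subset[0,T]$, relative to a Poisson process of rate $\mu$, is

$$G_{\mu,\theta}(\omega)=S_{\mu,\theta}(\omega)-\sum_{t\in\omega}\alpha\big(1-e^{-\beta(T-t)}\big),\qquad S_{\mu,\theta}(\omega)=\sum_{t\in\omega}\log(1+x_\omega(t)).\tag{1}$$

Given probability weights $\mathbf p$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, define

$$\pi^k_{\mathbf p,\mu,\boldsymbol\theta}=\frac{p_ke^{G_{\mu,\theta_k}}}{\sum_jp_je^{G_{\mu,\theta_j}}},\qquad g_{\mathbf p,\mu,\boldsymbol\theta}=\operatorname*{argmax}_k\ \pi^k_{\mathbf p,\mu,\boldsymbol\theta},$$

with ties broken in favour of the smallest label. We call $g_{\mathbf p,\mu,\boldsymbol\theta}$ an *exponential classifier*.

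## 3 Separation by exponential classifiers

Section 3.1 introduces the large-$T$ limit of the working likelihood. Section 3.2 gives its rigidity property and the resulting universality theorem.

### 3.1 Definitions

Let $\bar N$ be a simple stationary point process on $\mathbb R$ with rate $\Lambda\in(0,\infty)$ and Palm expectation $\mathbb E^0$. Set

$$X_\beta=\sum_{s\in\bar N,\,s<0}\beta e^{\beta s}.$$

We call $\bar N$ *regular* if $\bar N([0,1))$ has a finite exponential moment and $\sup_{\beta>0}\mathbb E^0X_\beta<\infty$. For fixed $\mu>0$, its *profile* is

$$u(\alpha,\beta)=\mathbb E^0\log\Big(1+\frac{\alpha X_\beta}{\mu}\Big)-\alpha,\qquad(\alpha,\beta)\in(0,\infty)^2.$$

Let $\Lambda_k=\mu_k^*/(1-\int h_k^*)$ and $u_k$ be the rate and profile of the stationary version of class $k$.

**Proposition 3.1.** *Grant Assumption 2.1. The stationary version of class $k$ is regular, and its function $\beta\mapsto\mathbb E^0X_\beta$ determines $(\mu_k^*,h_k^*)$. Moreover, $G_{\mu,\theta}(\mathcal T)/T\to\Lambda_ku_k(\theta)$ in $\mathbb P_k$-probability as $T\to\infty$.*

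The identification statement is a form of the second-order characterization of Bacry & Muzy (2016).

### 3.2 Properties

By Proposition 3.1, we need parameters such that each class prefers its own:

$$u_k(\theta_k)>u_k(\theta_j)\qquad\text{for all }j\ne k.\tag{2}$$

This would be impossible if one profile were an increasing function of another. The next result excludes this for distinct profiles, even locally.

**Proposition 3.2** (Rigidity)**.** *Let $\mu>0$, and let $u,\tilde u$ be the profiles of two regular processes. They are continuously differentiable, and exactly one of the following holds.*

1. *$u=\tilde u$ everywhere. In this case $\mathbb E^0X_\beta=\tilde{\mathbb E}^0X_\beta$ for all $\beta>0$.*
2. *$\nabla u$ and $\nabla\tilde u$ are linearly independent on a dense open subset of $(0,\infty)^2$.*

Thus, at a generic point $\theta_0$, the $K$ gradients point in $K$ different directions. We obtain (2) by placing the parameters on a small circle:

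$$\theta_k=\theta_0+\varepsilon\,\frac{\nabla u_k(\theta_0)}{|\nabla u_k(\theta_0)|}.\tag{3}$$

A circle has room for any number of directions, which is why two parameters suffice for every $K$.

**Theorem 3.3** (Universality)**.** *Grant Assumption 2.1. For every $\mu>0$ and every nonempty open set $U\subset(0,1)\times(0,\infty)$, there exist $\theta_1,\dots,\theta_K\in U$ and $\gamma,C>0$ such that, for all $k$ and $T\ge1$,*

$$\mathbb P_k\Big(\min_{j\ne k}\big(G_{\mu,\theta_k}-G_{\mu,\theta_j}\big)(\mathcal T)\le\gamma T\Big)\le Ce^{-\gamma T}.\tag{4}$$

*In particular, $\mathcal R(g_{\mathbf p,\mu,\boldsymbol\theta})=O(e^{-\gamma T})$ for any fixed positive weights $\mathbf p$.*

Neither $\mu$ nor $U$ needs to bear any relation to the data. The exponential order is optimal: the empty path has probability $e^{-\mu_k^*T}$ in class $k$, so even the Bayes risk decays at most exponentially.

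## 4 Classification procedure

The parameters (3) depend on the unknown law. Section 4.1 recalls the procedure of Denis et al. (2022), and Section 4.2 shows that it learns suitable parameters.

### 4.1 Estimation strategy

Let $(\mathcal T^i,Y^i)_{i\le n}$ be independent copies of $(\mathcal T,Y)$, and let $\widehat{\mathbf p}$ be the vector of label frequencies. Fix a nonempty set $\mathcal M\subset[\mu_0,\mu_1]\subset(0,\infty)$ and a bounded set $\Theta\subset(0,1)\times(0,\infty)$. Up to a factor $4$, the criterion of Denis et al. (2022) is

$$\widehat{\mathcal R}(\mu,\boldsymbol\theta)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\Big(\mathbb 1_{\{Y^i=k\}}-\pi^k_{\widehat{\mathbf p},\mu,\boldsymbol\theta}(\mathcal T^i)\Big)^2.$$

Its infimum over $\mathcal M\times\Theta^K$ need not be attained. We take any measurable $(\widehat\mu,\widehat{\boldsymbol\theta})$ in this set at which $\widehat{\mathcal R}$ is at most twice the infimum, and put $\widehat g=g_{\widehat{\mathbf p},\widehat\mu,\widehat{\boldsymbol\theta}}$.

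### 4.2 Rates of convergence

Let $v_T=T$ if $\alpha$ and $\beta$ are bounded away from $0$ on $\Theta$. Otherwise, let $v_T=T/\log^2(2+T)$. The second case includes the family $0<\alpha<1$, $0<\beta\le\beta_0$ of Denis et al. (2022).

**Theorem 4.1.** *Grant Assumption 2.1, and suppose that $\Theta$ has nonempty interior. There exist $c,C>0$ such that, for all $n\ge1$ and $T\ge1$,*

$$0\ \le\ \mathbb E[\mathcal R(\widehat g)]-\sum_{k=1}^Kp_k^*(1-p_k^*)^n\ \le\ Ce^{-cv_T}.$$

*The constants depend only on $(p_k^*,\mu_k^*,h_k^*)_{k\le K}$, $\mathcal M$ and $\Theta$.*

The sum is the probability that the new label does not occur in the training sample. Hence one labelled path per class suffices as $T\to\infty$.

The theorem bounds the whole risk, including the bias. For instance, the risk is $O(1/n)$ once $v_T$ exceeds a sufficiently large multiple of $\log n$. It does not assert convergence to the Bayes risk at fixed $T$.

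### 4.3 Comments

**Fitting the classes separately** Consider a method that fits $(\mu,\alpha,\beta)$ to each class on its own, and whose population value depends continuously on the true kernel. Apply it to a three-dimensional sphere of kernels, such as (10) below with $d=4$. By the Borsuk–Ulam theorem, two distinct kernels receive the same fit, and the population plug-in classifier for this pair is constant. No such method has the universality that joint training provides.

**Other processes** Proposition 3.2 does not use the Hawkes structure. The construction (3) gives (2) for any regular stationary processes whose functions $\beta\mapsto\mathbb E^0X_\beta$ are distinct, whether they are clustered or repulsive.

## 5 Cost of misspecification

The constants above depend on the classes. We now show that this dependence is much worse than for the Bayes classifier, even for smooth kernels.

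**Theorem 5.1.** *Fix $\mu^*>0$, an integer $\sigma\ge1$ and a compact box $Q\subset(0,\infty)\times(0,1)\times(0,\infty)$. There is $c>0$ such that, for every large enough $T$, one can find kernels $h_1^*,h_2^*$ with the following properties. They vanish outside $[0,1]$, have integral $1/4$, and have derivatives of orders $0,\dots,\sigma$ bounded by $1$ on $[0,1]$. With common baseline $\mu^*$ and equally likely labels,*

$$\mathcal R(g^*)\le2\exp\Big(-\frac{cT}{(\log T)^{12(\sigma+1)}}\Big),\qquad\text{whereas}\qquad\mathcal R(g_{\mathbf p,\mu,\boldsymbol\theta})\ge c$$

*for all $\mathbf p$ and all $(\mu,\theta_1),(\mu,\theta_2)\in Q$.*

The kernels constructed are at $L^1$-distance $\delta\ge c(\log T)^{-6(\sigma+1)}$. So exponential classifiers can still fail at a horizon $T\ge\exp(c'\delta^{-1/(6\sigma+6)})$, while the proof shows that a horizon of order $\delta^{-2}$ suffices for the Bayes classifier. The argument is in the spirit of the instability proof of Mandache (2001): analytic observables are described to high accuracy by few numbers.

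## 6 Discussion

The exponential family separates every finite collection of Hawkes classes satisfying Assumption 2.1, and E.R.M. finds a separating classifier from one long path per class. This gives a theoretical basis for the robustness observed by Denis et al. (2022). Richer kernel families remain useful because they can shorten the required horizon.

Several questions are left open. We do not know whether the logarithmic factor in $v_T$ is needed, and we have no upper bound on the horizon matching Theorem 5.1. Theorem 4.1 concerns near-global minimizers over bounded parameter sets, so it does not cover local optimization. Finally, we do not know whether the profile determines the law of every regular stationary process.

## References

Bacry, E. and Muzy, J.-F. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. IEEE Transactions on Information Theory, 62(4):2184–2202, 2016.

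Denis, C., Dion-Blanc, C., and Sansonnet, L. Multiclass classification for Hawkes processes. In Uncertainty in Artificial Intelligence, PMLR 180:539–547, 2022. Preprint hal-03147211, 2021.

Denis, C., Dion-Blanc, C., Lacoste, R. E., and Sansonnet, L. ERM-Lasso classification algorithm for multivariate Hawkes processes paths. arXiv:2407.11455, 2024.

Hawkes, A. Spectra of some self-exciting and mutually exciting point processes. Biometrika, 58(1):83–90, 1971.

Hawkes, A. and Oakes, D. A cluster process representation of a self-exciting process. Journal of Applied Probability, 11(3):493–503, 1974.

Jaakkola, T. and Haussler, D. Exploiting generative models in discriminative classifiers. In Advances in Neural Information Processing Systems 11, 1999.

Jung, J. and Lee, K. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

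Long, P., Servedio, R., and Simon, H. U. Discriminative learning can succeed where generative learning fails. Information Processing Letters, 103(4):131–135, 2007.

Mandache, N. Exponential instability in an inverse problem for the Schrödinger equation. Inverse Problems, 17(5):1435–1444, 2001.

Nádas, A., Nahamoo, D., and Picheny, M. On a model-robust training method for speech recognition. IEEE Transactions on Acoustics, Speech, and Signal Processing, 36(9):1432–1436, 1988.

Wei, S., Zhu, S., Zhang, M., and Xie, Y. Goodness-of-fit test for mismatched self-exciting processes. arXiv:2006.09439, 2020.

# Proofs

Section A contains moment and concentration bounds, and Section B proves the main results. The positive constants $c,C$ may change from line to line and never depend on $n$ or $T$. We write $|\omega|$ for the cardinality of $\omega$.

## A Technical results

**Clusters** We use the representation of Hawkes & Oakes (1974). Immigrants arrive as a Poisson process of rate $\mu^*$. Each point $s$ independently has children according to a Poisson process of intensity $h^*(\cdot-s)$. Immigrants on $\mathbb R$ generate the stationary ergodic process $\bar N$. Those arriving after time $a$ generate a subset $N^{(a)}$, and $\mathcal T=N^{(0)}\cap[0,T]$.

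The size of a cluster $\mathcal C$ is the total progeny of a subcritical Poisson branching process. It has an exponential moment, and its law depends only on $\int h^*$. For small $a>0$,

$$\log\mathbb Ee^{a\bar N([0,1))}=\mu^*\int\mathbb E\big[e^{a\mathcal C([-t,1-t))}-1\big]dt\le\mu^*a\,\mathbb E\big[|\mathcal C|e^{a|\mathcal C|}\big]<\infty.\tag{5}$$

Also, a unit interval is empty with probability at least $e^{-\Lambda}$, because the number of clusters meeting it is Poisson with mean at most $\Lambda$.

For $1\le j\le\lceil T\rceil$, let the *block* $\mathcal B_j$ consist of the points of $\mathcal T$ descending from immigrants in $[j-1,j)$. The blocks are independent, and their sizes have a uniformly bounded exponential moment.

**Moments** For $b>0$, put $V^b_\omega(t)=\sum_{s\in\omega,\,s<t}e^{-b(t-s)}$. Let $\bar N$ be any stationary process for which $\bar N([0,1))$ has an exponential moment. The variable

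$$W=\sum_{j\ge0}e^{-b(j-1)}\bar N([-j,1-j))$$

dominates both $\bar N([0,1))$ and $V^b_{\bar N}(t)$ for $t\in[0,1)$. Minkowski's inequality gives $\|W\|_m\le Cm$. Hence, for all integers $m\ge0$,

$$\Lambda\,\mathbb E^0\big[V^b_{\bar N}(0)^m\big]=\mathbb E\sum_{t\in\bar N\cap[0,1)}V^b_{\bar N}(t)^m\le\mathbb EW^{m+1}\le C^{m+1}m!.\tag{6}$$

The first lemma is the usual bounded-differences argument, applied to the blocks.

**Lemma A.1.** *Let $f$ be measurable, with $|f(\omega)-f(\omega')|\le L|\omega\triangle\omega'|$. For $0<y\le LT$,*

$$\mathbb P_k\big(|f(\mathcal T)-\mathbb E_kf(\mathcal T)|\ge y\big)\le2\exp\big(-cy^2/(L^2T)\big),$$

*where $c$ depends only on $\mu_k^*$ and $\int h_k^*$.*

*Proof.* Reveal the blocks in order. The martingale differences of $f(\mathcal T)$ satisfy $|d_j|\le L(|\mathcal B_j|+\mathbb E|\mathcal B_j|)$. Since $e^z\le1+z+z^2e^{|z|}$, the conditional expectation of $e^{rd_j}$ is at most $e^{Cr^2L^2}$ for $|r|L\le c$. Apply Chernoff's bound with $|r|$ a small multiple of $y/(L^2T)$. □

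Let $\Omega_T$ be the collection of subsets of $[0,T]$ with at most $(1+\max_k\Lambda_k)T$ points. Lemma A.1 gives $\mathbb P_k(\mathcal T\notin\Omega_T)\le2e^{-cT}$.

For $\mathcal M$ and $\Theta$ as in Section 4.1, define

$$\Delta(\omega,\omega')=\sup\big\{|D(\omega)-D(\omega')|:\ D=G_{\mu,\theta}-G_{\mu,\theta'},\ \mu\in\mathcal M,\ \theta,\theta'\in\Theta\big\}.$$

**Lemma A.2.** *Let $\mathcal T,\mathcal T'$ be independent paths of the same class. For each $\varepsilon>0$ there are $c,C>0$ such that $\mathbb P(\Delta(\mathcal T,\mathcal T')>\varepsilon T)\le Ce^{-cv_T}$.*

*Proof.* We may assume $\varepsilon\le1$. We first show that, uniformly in the parameters,

$$|D(\omega)-D(\omega')|\le\varepsilon T+L|\omega\triangle\omega'|\qquad(\omega,\omega'\in\Omega_T),\tag{7}$$

with $L=C_\varepsilon\sqrt{T/v_T}\ge1$. Passing through $\omega\cap\omega'$, it is enough to control the addition of points.

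*General $\Theta$.* Choose $\rho>0$ with $h_\theta/\mu\le1/\rho$ for all parameters, and add a point $t$ to $\omega$. Its own term in $S$ is at most $\log(1+|\omega|/\rho)$.

Let $t_r$ be the $r$-th point of $\omega$ after $t$, and put $y=h_\theta(t_r-t)/\mu$. Since $h_\theta$ decreases, $x_\omega(t_r)\ge(r-1)y$. The term of $t_r$ therefore increases by at most

$$\log\Big(1+\frac y{1+(r-1)y}\Big)\le\log\frac{\rho+r}{\rho+r-1}.$$

These bounds telescope, so $G$ changes by at most $1+2\log(1+|\omega|/\rho)$. This gives (7) with $L=C\log(2+T)$.

*$\Theta$ bounded away from the axes.* Let $b>0$ be a lower bound for $\beta$. Put

$$\omega_j=|\omega\cap[j,j+1)|,\qquad\bar\omega_j=\sum_{i\le j}e^{-b(j-i)}\omega_i,$$

so that $\sum_j\bar\omega_j\le C|\omega|$. On $[j,j+1)$ we have $x_\omega\le C\bar\omega_j$. At the $r$-th point of $\omega$ in that interval, $cr\le1+x_\omega\le C\bar\omega_j$. Using $y^m/m!\le e^y$, we get

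$$\Big|S(\omega)-\sum_j\log\omega_j!\Big|\le C|\omega|.$$

The factorials cancel in $D$, so $|D(\omega)|\le C|\omega|$.

Now let $\xi$ be disjoint from $\omega$, and set $\Gamma(m,y)=\sum_{r=1}^m\log(1+y/r)$. Then

$$\begin{aligned}0\le S(\omega\cup\xi)-S(\omega)-S(\xi)&=\sum_{t\in\omega}\log\Big(1+\frac{x_\xi(t)}{1+x_\omega(t)}\Big)+\sum_{t\in\xi}\log\Big(1+\frac{x_\omega(t)}{1+x_\xi(t)}\Big)\\&\le\sum_j\big[\Gamma(\omega_j,C\bar\xi_j)+\Gamma(\xi_j,C\bar\omega_j)\big].\end{aligned}$$

Comparison with an integral gives

$$\Gamma(m,y)\le m\log\frac{m+y}m+y\log\frac{m+y}y=\inf_{0<q<1}\{-m\log q-y\log(1-q)\}.$$

For $\eta>0$, take $q=e^{-\eta}$ in the first term of the sum and $q=1-e^{-\eta}$ in the second. The last sum in the definition of $G$ is additive in $\omega$, and $|D(\xi)|\le C|\xi|$. Hence

$$|D(\omega\cup\xi)-D(\omega)|\le C\eta|\omega|+C_\eta|\xi|.$$

For small $\eta$, this gives (7) with $L$ independent of $T$.

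*Conclusion.* Consider the McShane envelope

$$\tilde D(\omega)=\inf_{\omega'\in\Omega_T}\{D(\omega')+L|\omega\triangle\omega'|\}.$$

It is measurable, since by continuity the points of $\omega'\setminus\omega$ may be taken rational. It is $L$-Lipschitz, and (7) gives $D-\varepsilon T\le\tilde D\le D$ on $\Omega_T$. For fixed parameters, Lemma A.1 yields

$$\mathbb P\big(|D(\mathcal T)-D(\mathcal T')|>3\varepsilon T;\ \mathcal T,\mathcal T'\in\Omega_T\big)\le4e^{-cv_T}.$$

By (1), on $\Omega_T$ the function $D$ is $CT^2$-Lipschitz in its five real parameters. A net of $O(T^5)$ parameter values therefore approximates every $D$ within $\varepsilon T$. A union bound proves the lemma with $5\varepsilon$ in place of $\varepsilon$. □

## B Proofs of main results

*Proof of Proposition 3.1.* Drop the index $k$, and write $h=h^*$. Let

$$\psi=\sum_{m\ge1}h^{*m},\qquad\check\psi(t)=\psi(-t),\qquad\kappa=\psi+\check\psi+\psi*\check\psi,$$

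where $h^{*m}$ is the $m$-th convolution power. The function $\kappa$ is even, bounded and integrable, and its Fourier transform satisfies $1+\widehat\kappa=|1-\widehat h|^{-2}$. The covariance measure of $\bar N$ is $\Lambda(\delta_0+\kappa(t)\,dt)$ (Hawkes, 1971). Thus

$$\mathbb E^0X_\beta=\Lambda+\beta\int_0^\infty e^{-\beta t}\kappa(t)\,dt\le\Lambda+\|\kappa\|_\infty.$$

Together with (5), this proves regularity.

The limit $\beta\to0$ determines $\Lambda$, and uniqueness of Laplace transforms then determines $\kappa$. Let $\ell=\sum_{m\ge1}h^{*m}/m$, which is supported on $\mathbb R_+$. The Fourier transform of $\ell+\check\ell$ is $\log(1+\widehat\kappa)$, so $\kappa$ determines $\ell$. Finally, $\widehat h=1-e^{-\widehat\ell}$ and $\mu^*=\Lambda(1-\int h)$.

For the limit, put $S_j(\omega)=\sum_{t\in\omega\cap[j,j+1)}\log(1+x_\omega(t))$, which is increasing in $\omega$. We have $\mathbb ES_0(\bar N)=\Lambda(u(\theta)+\alpha)<\infty$. By monotone convergence, as $j\to\infty$,

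$$\mathbb E\big|S_j(\bar N)-S_j(N^{(0)})\big|=\mathbb E\big[S_0(\bar N)-S_0(N^{(-j)})\big]\to0.$$

The ergodic theorem now gives $S_{\mu,\theta}(\mathcal T)/T\to\Lambda(u(\theta)+\alpha)$ in $L^1$. In the same way, $|\mathcal T|/T\to\Lambda$. Since $\mathbb E\sum_{t\in\mathcal T}e^{-\beta(T-t)}\le\Lambda/\beta$, the result follows from (1). □

*Proof of Proposition 3.2.* Write $X'_\beta=\partial_\beta X_\beta$. On each compact subset of $\{\operatorname{Re}\beta>0\}$, we have $|X_\beta|+|X_\beta'|\le CV^b_{\bar N}(0)$ for some $b>0$. By (6), the functions $\mathbb E^0[X_\beta^{m+1}]$ and $\mathbb E^0[X_\beta^mX'_\beta]$ are holomorphic in that half-plane. The same bound shows that $u$ is $C^1$, with $\nabla u=(A,\alpha B)$, where

$$A=\mathbb E^0\frac{X_\beta}{\mu+\alpha X_\beta}-1,\qquad B=\mathbb E^0\frac{X'_\beta}{\mu+\alpha X_\beta}.$$

Letting $\alpha\to0$ in $A$ shows that $u$ determines $\mathbb E^0X_\beta$.

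Set $J=A\tilde B-\tilde AB$. The gradients are independent exactly on the open set $\{J\ne0\}$. Suppose that this set is not dense, so that $J$ vanishes on an open rectangle. We must prove $u=\tilde u$.

*Step 1: $J$ vanishes everywhere.* We cannot continue $J$ analytically in $\beta$ directly, because $\mu+\alpha X_\beta$ may vanish for complex $\beta$. We continue its Taylor coefficients at $\alpha=0$ instead, and use Watson's classical uniqueness argument.

Fix a real $\beta>0$. For $\operatorname{Re}\alpha\ge0$ we have $|\mu+\alpha X_\beta|\ge\mu$. Hence $A$ and $B$ are holomorphic in $\operatorname{Re}\alpha>0$, and all their $\alpha$-derivatives extend continuously to the boundary. By (6), the derivatives of order $m$ are bounded by $C^{m+1}(m!)^2$, where $C$ depends on $\beta$. Leibniz's rule gives, with another $C$,

$$|\partial_\alpha^mJ(\alpha,\beta)|\le C^{m+1}(m!)^2\qquad(\operatorname{Re}\alpha\ge0).\tag{8}$$

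Each $\partial_\alpha^mJ(0,\beta)$ is a polynomial in the holomorphic moments above, so it is analytic in $\beta$. For $\beta$ in an interval, $J(\cdot,\beta)$ vanishes on an interval, and hence identically. Consequently $\partial_\alpha^mJ(0,\beta)=0$ for all $m$ and all $\beta>0$.

For any $\beta>0$, Taylor's formula and (8) now give $|J(\alpha,\beta)|\le C^{m+1}m!\,|\alpha|^m$ for every $m$. Dividing by $m!\,(2C|\alpha|)^m$ and summing over $m$, we obtain

$$|J(\alpha,\beta)|\le2C\exp\big(-1/(2C|\alpha|)\big).$$

Thus $f(z)=J(1/z,\beta)$ is holomorphic and $O(e^{-c|z|})$ in $\operatorname{Re}z>0$. The Fourier transform of $y\mapsto f(1+iy)$ is real-analytic, by the exponential decay. It vanishes on a half-line, as one sees by shifting the contour to the right. So it vanishes identically, and $f=0$.

*Step 2: the limit $\beta\to\infty$.* Let $\tau>0$ be the distance from $0$ to the preceding point. For $\beta\ge1$,

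$$X_\beta\le\beta e^{-(\beta-1)\tau}X_1,$$

which tends to $0$ almost surely. Since $\log^2(1+x)\le x$ for $x\ge0$, regularity makes the family $\log(1+\alpha X_\beta/\mu)$, $\beta>0$, uniformly integrable. Therefore, for each $\alpha>0$,

$$\lim_{\beta\to\infty}u(\alpha,\beta)=\lim_{\beta\to\infty}\tilde u(\alpha,\beta)=-\alpha.\tag{9}$$

*Step 3: following the level curves.* For $\alpha\ge1$, both $A$ and $\tilde A$ are negative. Also $u(1,\beta)\ge-1$, and $u(\alpha,\beta)\to-\infty$ as $\alpha\to\infty$ by Jensen's inequality. So for each $r>1$ there is a unique $a_r(\beta)>1$ with $u(a_r(\beta),\beta)=-r$. By the implicit function theorem, $a_r$ is $C^1$ on $(0,\infty)$. Since $J=0$, the function $\beta\mapsto\tilde u(a_r(\beta),\beta)$ is constant.

Let $0<\varepsilon<r-1$. By (9) and monotonicity, $|a_r(\beta)-r|<\varepsilon$ for large $\beta$. The constant then lies between $\tilde u(r+\varepsilon,\beta)$ and $\tilde u(r-\varepsilon,\beta)$. Letting $\beta\to\infty$ and then $\varepsilon\to0$ shows that it equals $-r$.

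Thus, for each $\beta$, we have $u(\alpha,\beta)=\tilde u(\alpha,\beta)$ for all large $\alpha$. Analyticity in $\alpha$ gives $u=\tilde u$. □

*Proof of Theorem 3.3.* By Proposition 3.1, every pair of classes falls under the second case of Proposition 3.2. A finite intersection of dense open sets is dense. Hence there is $\theta_0\in U$ at which the $K$ gradients are pairwise linearly independent.

Let $w_k$ be the unit vector along $\nabla u_k(\theta_0)$, and define $\theta_k$ by (3). For $j\ne k$,

$$u_k(\theta_k)-u_k(\theta_j)=\varepsilon|\nabla u_k(\theta_0)|\,(1-w_k\cdot w_j)+o(\varepsilon).$$

As $w_k\cdot w_j<1$, for small $\varepsilon$ the $\theta_k$ lie in $U$ and satisfy (2).

Set $3\gamma_0=\min_{j\ne k}\Lambda_k(u_k(\theta_k)-u_k(\theta_j))$. Fix $j\ne k$, let $D=G_{\mu,\theta_k}-G_{\mu,\theta_j}$, and let $\mathcal T,\mathcal T'$ be independent paths of class $k$. By Proposition 3.1, $\mathbb P(D(\mathcal T')>2\gamma_0T)\ge1/2$ for large $T$. Lemma A.2 with $\mathcal M=\{\mu\}$ and $\Theta=\{\theta_1,\dots,\theta_K\}$ gives

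$$\tfrac12\,\mathbb P_k(D(\mathcal T)\le\gamma_0T)\le\mathbb P(\Delta(\mathcal T,\mathcal T')>\gamma_0T)\le Ce^{-cT}.$$

A union bound proves (4) with $\gamma=\min(\gamma_0,c)$, after enlarging $C$ to cover bounded $T$. The last assertion follows because $\gamma T$ eventually exceeds every $\log(p_j/p_k)$. □

*Proof of Theorem 4.1.* The classifier never predicts a label with $\widehat p_k=0$, and $\mathbb P(\widehat p_Y=0)=\sum_kp_k^*(1-p_k^*)^n$. It remains to show that, for $T$ large enough independently of $n$,

$$\mathbb P\big(\widehat g(\mathcal T)\ne Y,\ \widehat p_Y>0\big)\le Ce^{-cv_T}.$$

Choose $\mu^\circ\in\mathcal M$. Let $\boldsymbol\theta^\circ\in\Theta^K$ and $\gamma$ be given by Theorem 3.3, and put $\varepsilon=\gamma/6$. Let $e_i^\circ$ and $\widehat e_i$ be the values of $1-\pi^{Y^i}_{\widehat{\mathbf p},\mu,\boldsymbol\theta}(\mathcal T^i)$ at $(\mu^\circ,\boldsymbol\theta^\circ)$ and at $(\widehat\mu,\widehat{\boldsymbol\theta})$. The loss of a path lies between the square of this quantity and twice that square. Hence

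$$\sum_i\widehat e_i^{\,2}\le4\sum_i(e_i^\circ)^2.$$

We use three events.

*Label frequencies.* Let $\mathcal A_1$ be the event that every nonzero $\widehat p_k$ is at least $e^{-\varepsilon T}$. For the binomial variable $n_k=n\widehat p_k$,

$$\mathbb E\big[\mathbb 1_{\{n_k>0\}}/\widehat p_k\big]\le2n\,\mathbb E\big[(1+n_k)^{-1}\big]\le2/p_k^*.$$

Markov's inequality gives $\mathbb P(\mathcal A_1^c)\le Ce^{-\varepsilon T}$.

*Training loss.* On $\mathcal A_1$, a training path outside the event in (4) has $e_i^\circ\le e^{-\gamma T}/\widehat p_{Y^i}\le e^{-5\varepsilon T}$. Therefore $\mathbb E[(e_i^\circ)^2\mathbb 1_{\mathcal A_1}]\le Ce^{-6\varepsilon T}$. Let $\mathcal A_2=\{n^{-1}\sum_i(e_i^\circ)^2\le e^{-5\varepsilon T}\}$. Then $\mathbb P(\mathcal A_1\setminus\mathcal A_2)\le Ce^{-\varepsilon T}$.

*The new path.* Let $\mathcal A_3$ be the event that more than half of the training paths with label $Y$ satisfy $\Delta(\mathcal T^i,\mathcal T)\le\varepsilon T$. Condition on all labels, and apply Markov's inequality to the fraction that do not. Lemma A.2 gives $\mathbb P(\mathcal A_3^c,\ \widehat p_Y>0)\le Ce^{-cv_T}$.

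Suppose that $\widehat p_Y>0$ and that all three events hold. The average of $\widehat e_i^{\,2}$ over the paths with label $Y$ is at most $4e^{-5\varepsilon T}/\widehat p_Y\le4e^{-4\varepsilon T}$. So at least half of these paths have $\widehat e_i\le3e^{-2\varepsilon T}$. By $\mathcal A_3$, one of them also satisfies $\Delta(\mathcal T^i,\mathcal T)\le\varepsilon T$. For this $i$ and any $j\ne Y$, the fitted probabilities satisfy

$$\frac{\widehat\pi^j(\mathcal T)}{\widehat\pi^Y(\mathcal T)}\le e^{\varepsilon T}\frac{\widehat\pi^j(\mathcal T^i)}{\widehat\pi^Y(\mathcal T^i)}\le e^{\varepsilon T}\frac{\widehat e_i}{1-\widehat e_i}<1$$

as soon as $e^{\varepsilon T}>6$. Thus $\widehat g(\mathcal T)=Y$. □

*Proof of Theorem 5.1.* Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and with derivatives of orders $0,\dots,\sigma$ bounded by $1/8$. For $\nu$ in the unit sphere of $\mathbb R^d$, put

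$$h^\nu(t)=\tfrac14\mathbb 1_{[0,1]}(t)+d^{-\sigma}\sum_{j=1}^d\nu_j\,\varphi(td-j+1).\tag{10}$$

These kernels are nonnegative and have the required support, integral and smoothness. Moreover, $\|h^\nu-h^{-\nu}\|_1\ge cd^{-\sigma-1}$. Since they all have the same integral, the moment bounds of Section A and Lemma A.1 are uniform in $\nu$ and $d$. All constants below depend only on $\mu^*$, $\sigma$ and $Q$, and $T$ is large.

Let $2b$ be the smallest value of $\beta$ on $Q$. Write $V=V^b$ and $\nabla=\nabla_\theta$. On a complex neighbourhood of $Q$,

$$|h_\theta(t)/\mu|+|\nabla h_\theta(t)/\mu|\le Ce^{-bt}.$$

We also have

$$\nabla G_{\mu,\theta}(\omega)=\sum_{t\in\omega}\Big[\frac{\nabla x_\omega(t)}{1+x_\omega(t)}-\nabla\big(\alpha-\alpha e^{-\beta(T-t)}\big)\Big].\tag{11}$$

In particular, $|\nabla G_{\mu,\theta}(\omega)|\le C|\omega|^2$ on $Q$.

If $\theta_1=\theta_2$, the classifier is constant and has risk $1/2$. Otherwise it compares

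$$Z=\frac{G_{\mu,\theta_1}-G_{\mu,\theta_2}}{|\theta_1-\theta_2|}$$

with a threshold. Note that $Z$ is an average of directional derivatives of $G$ along a segment in $Q$.

*Step 1: matching all the means.* Let $r=b/(2\log T)$ and $\omega\in\Omega_T$. Let $(\mu,\alpha,\beta)$ be complex and within $r$ of $Q$ in each coordinate. Lags exceeding $1/r$ contribute at most $CT\cdot T^{-2}\le1/2$ in modulus to $x_\omega(t)$. Each shorter lag contributes a term whose argument has modulus at most $1+Cr<\pi/2$. Hence $\operatorname{Re}(1+x_\omega(t))\ge1/2$. By (11), the function

$$m_\nu(\mu,\theta)=\mathbb E_{h^\nu}\big[\nabla G_{\mu,\theta}(\mathcal T)\,\mathbb 1_{\{\mathcal T\in\Omega_T\}}\big]$$

is holomorphic and bounded by $CT^2$ on this neighbourhood.

Cover $Q$ by $O(\log^3T)$ cubes of half-side $r/2$ centred in $Q$. By Cauchy's estimates, on each cube $m_\nu$ is within $1/8$ of its Taylor polynomial of degree $O(\log T)$ in each variable. Altogether these polynomials have $O(\log^6T)$ real coefficients, a number that does not depend on $d$. Choose $d$ to be this number plus one.

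The coefficients are expectations of bounded functions of the path. They are continuous in $\nu$, since the law of the path is continuous in total variation by Scheffé's lemma. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$ takes equal values at some antipodal pair $\pm\nu$. Take $h_1^*=h^\nu$ and $h_2^*=h^{-\nu}$. Then $|m_\nu-m_{-\nu}|\le1/4$ on $Q$.

By the Cauchy–Schwarz inequality, paths outside $\Omega_T$ contribute at most $CT^2e^{-cT}$ to $\mathbb E_k\nabla G$. Hence, for all parameters in $Q$,

$$|\mathbb E_1Z-\mathbb E_2Z|\le1.\tag{12}$$

*Step 2: a fourth-moment bound.* For disjoint $\omega,\xi$, formula (11) gives

$$|Z(\omega\cup\xi)-Z(\omega)-Z(\xi)|\le C\sum_{t\in\omega}V_\xi(t)(1+V_\omega(t))+C\sum_{t\in\xi}V_\omega(t)(1+V_\xi(t)).\tag{13}$$

Take $\xi=\mathcal B_j$ and $\omega=\mathcal T\setminus\mathcal B_j$, which are independent. As $\omega\subset\bar N$, the sum of $1+V_\omega(t)$ over the points of $\omega$ in a unit interval is bounded by a shifted copy of $W+W^2$. By Minkowski's inequality, conditionally on $\xi$ the right side of (13) has $L^4$-norm at most $C|\xi|^2$. Since $|Z(\xi)|\le C|\xi|^2$, we get

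$$\|Z(\mathcal T)-Z(\mathcal T\setminus\mathcal B_j)\|_4\le C.$$

The martingale differences of $Z(\mathcal T)$ along the blocks are therefore bounded in $L^4$. Burkholder's inequality gives, in either class,

$$\|Z-\mathbb E_kZ\|_4\le C\sqrt T.\tag{14}$$

*Step 3: a variance lower bound.* Apart from the terms $\alpha e^{-\beta(T-t)}$ in (1), the values of $Z$ on a singleton and on a pair with gap $w$ are

$$z_1=-\frac{\alpha_1-\alpha_2}{|\theta_1-\theta_2|},\qquad z_2(w)=2z_1+\frac1{|\theta_1-\theta_2|}\log\frac{\mu+h_{\theta_1}(w)}{\mu+h_{\theta_2}(w)}.$$

On $Q$ we have $|\alpha_1-\alpha_2|+|\alpha_1\beta_1-\alpha_2\beta_2|\ge c|\theta_1-\theta_2|$, so $\max(|z_1|,|z_2(0)|)\ge c$. Also, $z_2$ is Lipschitz, uniformly in the parameters. Hence there are $c_0>0$ and $w_0\in(0,1)$ such that either $|z_1|\ge c_0$, or $|z_2(w)|\ge c_0$ for all $w\le w_0$. A *pattern* means a singleton in the first case, and a pair with gap at most $w_0$ otherwise.

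Fix $L\ge1$, and consider a window $(\tau,\tau']\subset[0,T]$ of length $2L+1$. Let $M_t=\mathbb E_k[Z\mid\mathcal T\cap[0,t]]$. By the bound on empty intervals and Markov's inequality, for a large constant $C_1$ the event

$$\{\mathcal T\cap[\tau-1,\tau]=\emptyset,\ \ V_{\mathcal T}(\tau)\le C_1\}$$

has probability at least $e^{-\Lambda}/2$. On this event the process restarts empty at $\tau$, because the kernel is supported on $[0,1]$.

Given such a past, each of the following outcomes has probability at least some $c_L>0$:

- the window is empty;
- the window contains exactly one pattern $\xi$ and no other point, with $\xi$ in its middle unit interval.

In both cases the process restarts empty at $\tau'$, so its continuation has the same law. Apply (13) with $\omega$ the union of the past and this continuation. All points of $\omega$, and the endpoint $T$, are at distance at least $L$ from $\xi$. Taking expectations over the continuation, the values of $M_{\tau'}$ in the two cases differ by at least $c_0-Ce^{-bL}$, with $C$ independent of $L$.

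Choose $L$ so that this difference is at least $c_0/2$. Then $\mathbb E_k(M_{\tau'}-M_\tau)^2\ge c$. Summing over disjoint windows yields

$$\operatorname{Var}_k(Z)\ge cT.\tag{15}$$

*Step 4: the risk of exponential classifiers.* In class $k$, let $\bar Z=Z-\mathbb E_kZ$. Hölder's inequality, (14) and (15) give $\|\bar Z\|_1\ge\|\bar Z\|_2^3/\|\bar Z\|_4^2\ge c\sqrt T$. For either sign,

$$\tfrac12\|\bar Z\|_1=\mathbb E_k(\pm\bar Z)_+\le1+\|\bar Z\|_2\,\mathbb P_k(\pm\bar Z>1)^{1/2}.$$

Hence $\mathbb P_k(\pm\bar Z>1)\ge c$.

The classifier predicts $1$ exactly when $Z\ge y$, for some $y\in[-\infty,\infty]$. If $y\ge\mathbb E_1Z$, then $\mathbb P_1(Z<y)\ge c$. Otherwise (12) gives $y<\mathbb E_2Z+1$, and $\mathbb P_2(Z\ge y)\ge c$. In both cases the risk is at least $c/2$.

*Step 5: the Bayes risk.* Let $H_t=1$ if $[t-1,t)$ contains exactly one point and its lag $w_t$ from $t$ satisfies $h_1^*(w_t)>h_2^*(w_t)$. Let $H_t=0$ otherwise. Define

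$$f(\omega)=\sum_{t\in\omega}H_t-\int_0^TH_t\big(\mu^*+h_2^*(w_t)\big)\,dt.$$

Adding a point changes $H$ only on a unit interval, and at most two points of such an interval have $H_t=1$. Thus $f$ satisfies the hypothesis of Lemma A.1 with a constant Lipschitz bound.

By the compensation formula, $\mathbb E_2f=0$ and

$$\mathbb E_1f=\int_0^T\mathbb E_1\big[H_t\,(h_1^*-h_2^*)(w_t)\big]\,dt.$$

For $t\ge2$, the interval $[t-2,t-1)$ is empty with probability at least $e^{-\Lambda}$. Given this, the density of having exactly one point in $[t-1,t)$, at any prescribed position, is at least $\mu^*e^{-\mu^*-1}$. Put $\delta=\|h_1^*-h_2^*\|_1$. The kernels have equal integrals, so $\int(h_1^*-h_2^*)_+=\delta/2$ and $\mathbb E_1f\ge c\delta T$.

By Lemma A.1, the classifier that compares $f$ with $\mathbb E_1f/2$ has risk at most $2e^{-c\delta^2T}$. Since $\delta\ge cd^{-\sigma-1}$ and $d\le C\log^6T$, this is the stated bound on $\mathcal R(g^*)$. □
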